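\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,times}
\usepackage[round]{natbib}
\usepackage{algorithm,algorithmic}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\ok}{\overline{k}}
\newcommand{\uk}{\underline{k}}

\title{Lipschitz Bandits:\\ A Short Pathwise Proof of Asymptotic Optimality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the main theorem of Magureanu, Combes and Proutiere (2014), the finite time regret bound showing that their algorithm OSLB approaches the optimal regret in discrete Lipschitz bandits. We look at a single round, the last one in which a given suboptimal arm is played, and bound the number of plays by means of two integrable random variables that do not depend on the algorithm. No concentration inequality for sums of KL divergences is needed. The factor $1+\epsilon$ in the published statement turns out to be incorrect. We prove the bound with a leading constant at least as good as the one the original argument produces, and we obtain the published inequality, together with exact asymptotic optimality, after changing one test in the algorithm. Separately, we derive a stronger form of the concentration inequality of that paper from a union bound and Markov's inequality.
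\end{abstract}

\section{Introduction}

Since \citet{lai1985}, the best achievable regret in a stochastic bandit with unrelated arms has been known to grow as an explicit constant times $\log T$. When the mean rewards obey a known structure, the constant becomes the value of an optimization problem \citep{graves1997}. \citet*{mcp}, hereafter MCP, studied finitely many arms with Lipschitz means. They reduced this problem to a linear program (LP) with value $C(\theta)$ and designed an algorithm, OSLB, that tracks the solution of the empirical LP. Their main result, Theorem~3 of their paper, is a finite time regret bound for OSLB($\epsilon$) whose leading constant can be brought arbitrarily close to $C(\theta)$.

Their proof has three ingredients. The first is a concentration inequality for sums of KL divergences, obtained by peeling and multivariate stochastic ordering. The second is a deviation lemma for random sets of rounds, taken from another paper. The third is the continuity theory of parametric LPs of \citet{wets1985}. These are combined through six families of sets of rounds and five cases. The analysis of OSSB, the extension of OSLB to general structures \citep{ossb}, also rests on a concentration inequality, a deviation lemma and a continuity lemma. Later optimal algorithms rely on further tools: saddle point learners \citep{degenne2020}, convex duality \citep{vanparys2020}, or empirical divergence indexes \citep{saber2020}. The concentration inequality itself was sharpened by \citet{kk2021} using hierarchical mixture martingales.

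In this paper, we analyse OSLB one sample path at a time. Two observations make this possible. First, exploiting a well-estimated suboptimal arm requires the index of the best arm to be too low \emph{by a fixed margin}. With this margin, the largest contribution that an arm can ever make to the index statistic has a finite exponential moment, and these contributions are independent. So such mistakes stop after an integrable time. Second, an arm that is explored has been played at most a constant times as often as any other arm. So once its count is large, all estimates are accurate and the LP caps the count.

\medskip
\noindent{\bf Our contributions.}

(a) We prove the regret bound for OSLB (Theorem~\ref{th:oslb}) from the inequalities of Chernoff, Hoeffding and Pinsker and a compactness argument. The whole proof is Appendix~\ref{app:oslb}, and it uses no other theorem of this paper. It also shows that the $\log\log n$ term in the index can be dropped.

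(b) We correct the published statement. Its factor $1+\epsilon$ does not follow from the bound reached at the end of MCP's proof, and is false in general; also, the best arm must be unique, as that proof tacitly assumes (Proposition~\ref{prop:counter}). The factor $1+\epsilon/\Delta$ is valid, where $\Delta$ is the smallest gap. A variant of OSLB satisfies the inequality with the published factor (Corollary~\ref{cor:printed}).

(c) Although (a) does not need it, we give a direct proof of MCP's concentration inequality, improved by a factor $(\delta/K)^K$ (Theorem~\ref{th:conc}).

\medskip
Several of the ideas have precedents. The use of a margin to make underestimation of the best arm summable appears in \citet{honda2010} and in the analysis of KL-UCB in \citet[Chapter~10]{ls2020}. The closest precedent we know is \citet{komiyama2015}, where such bounds are multiplied over independent comparisons in dueling bandits. Pathwise arguments based on integrable suprema of the noise are used in best arm identification, see \citet{qin2017}. Our compactness argument is the usual one behind Berge's maximum theorem. The proof of Theorem~\ref{th:conc} can be read as a finite, uniform version of the method of mixtures \citep{robbins1970,kk2021}. We do not treat MCP's results on CKL-UCB or on contextual bandits.

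\section{Models}

There are $K\ge2$ arms, located at distinct points $x_1,\dots,x_K$ of $[0,1]$. Given a known $L>0$, put $d_{ik}=L|x_i-x_k|$. Arm $k$ yields Bernoulli rewards with mean $\theta_k$, and the unknown vector $\theta$ lies in
\[
\Theta_L=\{\theta\in[0,1]^K:\ |\theta_i-\theta_k|\le d_{ik}\text{ for all }i,k\}.
\]
For $\mu\in[0,1]^K$ write $\mu^\star=\max_k\mu_k$ and $\cK^-(\mu)=\{k:\mu_k<\mu^\star\}$. The gaps are $\Delta_k=\theta^\star-\theta_k$. When the best arm is unique we call it $k^\star$ and set $\Delta=\min_{k\ne k^\star}\Delta_k$.

Let $t_k(n)$ be the number of plays of arm $k$ before round $n$, and $\hat\theta_k(n)$ the average of the corresponding rewards (zero if there are none). The regret of an algorithm $\pi$ is
\[
R^\pi(T)=\sum_k\Delta_k\,\EE[t_k(T+1)].
\]
We realize the rewards in the standard way \citep[Section~4.6]{ls2020}: the $s$-th play of arm $k$ returns $Y_{k,s}$, where these Bernoulli variables are all independent. With $\bar Y_{k,s}=(Y_{k,1}+\dots+Y_{k,s})/s$, we have $\hat\theta_k(n)=\bar Y_{k,t_k(n)}$ whenever $t_k(n)\ge1$.

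Let $I(x,y)=x\log\frac xy+(1-x)\log\frac{1-x}{1-y}$. Pinsker's inequality reads $I(x,y)\ge2(x-y)^2$. For $x\in[0,1]$ and $y\le 1$, let $I^+(x,y)=I(x,y)$ if $x<y$, and $I^+(x,y)=0$ otherwise. This function is nondecreasing in $y$, and jointly continuous where $y<1$. We use the convention $0\cdot\infty=0$.

\section{Regret Lower Bound}

For $\mu\in[0,1]^K$ with $\mu^\star<1$, let $a_{ik}(\mu)=I^+(\mu_i,\mu^\star-d_{ik})$ and consider the program LP($\mu$):
\begin{equation}\label{eq:lp}
C(\mu)=\min_{c\ge0}\sum_{k\in\cK^-(\mu)}c_k(\mu^\star-\mu_k)
\quad\text{s.t.}\quad
\sum_{i\in\cK^-(\mu)}c_i\,a_{ik}(\mu)\ge1\quad\forall k\in\cK^-(\mu).
\end{equation}
The point $c_k=1/a_{kk}(\mu)$ is feasible and the costs are positive, so a solution exists. If $\mu^\star=1$, then $a_{kk}(\mu)=\infty$ for $k\in\cK^-(\mu)$ and the infimum is $C(\mu)=0$; in this case we regard $c=0$ as the unique solution.

\begin{theorem}[MCP, Theorem 1]\label{th:low}
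Let $\theta\in\Theta_L$. Suppose that $R^\pi(T)=o(T^a)$ for all $a>0$, both under $\theta$ and under every vector of $\Theta_L$ with a unique best arm. Then, under $\theta$,
\[
\liminf_{T\to\infty}R^\pi(T)/\log T\ge C(\theta).
\]
\end{theorem}

This is the benchmark for the upper bounds below. For completeness, Appendix~\ref{app:low} recalls the now standard proof, for which we claim no novelty: see \citet{gms2019} for the method and \citet{bals2026} for a recent treatment covering Lipschitz bandits. The other proofs are also in the appendices.

\section{Algorithms}

\subsection{The OSLB Algorithm}

Fix $\beta\ge0$ and let $f(n)=\log n+\beta\log\log n$, where $\log\log n$ is read as $0$ for $n\le2$. MCP take $\beta=3K+1$. The index of arm $k$ in round $n$ is
\[
b_k(n)=\sup\{q\in[\hat\theta_k(n),1]:G_k(n,q)\le f(n)\},
\qquad
G_k(n,q)=\sum_{i=1}^Kt_i(n)\,I^+(\hat\theta_i(n),q-d_{ik}),
\]
with $b_k(n)=\hat\theta_k(n)$ if the set is empty. The leader $\ell(n)$ is an arm with the largest empirical mean $\hat\theta^\star(n)$. We call $n$ an \emph{exploitation round} if $b_k(n)\le\hat\theta^\star(n)$ for all $k\ne\ell(n)$, and an \emph{exploration round} otherwise.

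In an exploration round $\hat\theta^\star(n)<1$, so we can pick a solution $\hat c(n)$ of LP($\hat\theta(n)$) and form
\[
K_e(n)=\{k\in\cK^-(\hat\theta(n)):\ t_k(n)\le\hat c_k(n)\log n\}.
\]
Let $\uk(n)$ be a least played arm, and $\ok(n)$ a least played arm of $K_e(n)$. If $K_e(n)$ is empty, let $\ok(n)$ be any arm $j\ne\ell(n)$ with $b_j(n)>\hat\theta^\star(n)$. Ties may be resolved in any way.

\begin{algorithm}[ht]
\caption{OSLB($\epsilon$), round $n$}
\begin{algorithmic}
\IF{$n$ is an exploitation round}
\STATE play $\ell(n)$
\ELSIF{$t_{\uk(n)}(n)<\frac{\epsilon}{K}\,t_{\ok(n)}(n)$}
\STATE play $\uk(n)$
\ELSE
\STATE play $\ok(n)$
\ENDIF
\end{algorithmic}
\end{algorithm}

The rule for empty $K_e(n)$ is ours. MCP state that this case does not arise in exploration rounds. It can, however: all empirical means may be equal, and $K_e(n)$ is defined with $\log n$ while the indexes use the larger $f(n)$. Whenever their description prescribes an arm, ours prescribes the same one.

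\subsection{The OSLB$^\circ$ Algorithm}

The variant OSLB$^\circ$ has no parameter $\epsilon$. It is obtained by replacing the second test with
\[
t_{\uk(n)}(n)<\sqrt{t_{\ok(n)}(n)}.
\]
Forcing exploration at a sublinear rate is a known device, see \citet{gk2016} and \citet{saber2020}.

\section{Regret Analysis}

\subsection{Concentration Inequalities}

In this subsection only, several arms may be sampled in a round, and $K=1$ is allowed. Let $X_k(t)$, $k\le K$, $t\ge1$, be independent Bernoulli variables with means $\theta_k$. Let $B_k(t)\in\{0,1\}$ be determined by the variables of the rounds before $t$. Put $t_k(n)=\sum_{t<n}B_k(t)$, $S_k(n)=\sum_{t<n}B_k(t)X_k(t)$ and $\hat\theta_k(n)=S_k(n)/\max(1,t_k(n))$.

\begin{theorem}\label{th:conc}
For all $\delta\ge1$ and $n\ge1$,
\[
\PP\Big[\sum_{k=1}^Kt_k(n)\,I^+(\hat\theta_k(n),\theta_k)\ge\delta\Big]\le e^{K+1-\delta}\,\lceil\delta\log n\rceil^K.
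\]
\end{theorem}

Theorem~2 of MCP assumes $\delta\ge K+1$ and has an extra factor $(\delta/K)^K>1$ on the right, so it follows at once.

\subsection{Finite Time Analysis of OSLB}

The following is MCP's Assumption~1. We need it only to identify the limit of the leading constant.

\begin{assumption}\label{ass:lp}
LP($\theta$) has exactly one solution, denoted by $c(\theta)$.
\end{assumption}

Let $\theta$ have a unique best arm and let $0<\delta\le\Delta/4$. If $\|\mu-\theta\|_\infty<\delta$ and $\mu^\star<1$, then $k^\star$ is the only best arm of $\mu$, and
\begin{equation}\label{eq:near}
\mu^\star-\mu_k\ge\Delta/2,\qquad a_{kk}(\mu)\ge\Delta^2/2\qquad(k\ne k^\star).
\end{equation}
For $k\ne k^\star$, let $c_k^\delta$ be the supremum of $c_k$ over the solutions $c$ of LP($\mu$) for all such $\mu$. By \eqref{eq:near}, $C(\mu)\le2K/\Delta^2$, so $c_k^\delta\le4K/\Delta^3$ is finite. Define
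\[
C_\epsilon^\delta(\theta)=\sum_{k\ne k^\star}\Delta_k\max\Big\{c_k^\delta,\ \frac\epsilon K\max_{l\ne k^\star}c_l^\delta\Big\}.
\]

\begin{theorem}\label{th:oslb}
Let $\epsilon>0$, $\beta\ge0$, $\pi=\mathrm{OSLB}(\epsilon)$, and let $\theta\in\Theta_L$ have a unique best arm.

(i) For all $0<\delta\le\Delta/4$ and $T\ge3$,
\[
R^\pi(T)\le C_\epsilon^\delta(\theta)\log T+C_1\log\log T+\max\{K^3\epsilon^{-1},K^2\}\,\delta^{-2}+C_2,
\]
where $C_1=2\beta\max\{K,\epsilon\}\Delta^{-2}$ and $C_2=K+K(1+4\Delta^{-4})^K$.

(ii) Under Assumption~\ref{ass:lp}, $c_k^\delta\to c_k(\theta)$ as $\delta\to0$, and
\[
\limsup_{T\to\infty}\frac{R^\pi(T)}{\log T}\le\lim_{\delta\to0}C_\epsilon^\delta(\theta)\le\Big(1+\frac\epsilon\Delta\Big)C(\theta).
\]
\end{theorem}

Thus, for any $\zeta>0$, the regret is asymptotically at most $(1+\zeta)C(\theta)\log T$ as soon as $\epsilon\le\zeta\Delta$. This is the sense in which MCP call OSLB asymptotically optimal. For their choice $\beta=3K+1$, the constant $C_2$ can also be replaced by one that depends only on $K$ (Appendix~\ref{app:const}).

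\subsection{Comparison with the Published Statement}

MCP's proof arrives at the leading constant $\sum_{k\ne k^\star}\Delta_k(c_k^\delta+\frac\epsilon K\max_lc_l^\delta)$, which is at least $C_\epsilon^\delta(\theta)$. Their theorem is then stated in the form
\begin{equation}\label{eq:printed}
R^\pi(T)\le\kappa\,C^\delta(\theta)\log T+C_1'\log\log T+K^3\epsilon^{-1}\delta^{-2}+3K\delta^{-2}
\qquad\text{for all }\delta>0,
\end{equation}
with $\kappa=1+\epsilon$, some $C_1'>0$, and some $C^\delta(\theta)$ tending to $C(\theta)$ as $\delta\to0$. We read it for $T\ge3$, where $\log\log T$ is positive. Neither our range of $\delta$ nor our lower order terms cost anything relative to this form.

\begin{corollary}\label{cor:printed}
Let $\theta\in\Theta_L$ have a unique best arm and satisfy Assumption~\ref{ass:lp}. For all $\epsilon>0$ and $C_1'\ge0$:

(i) OSLB($\epsilon$) satisfies \eqref{eq:printed} with $\kappa=1+\epsilon/\Delta$;

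(ii) OSLB$^\circ$ satisfies \eqref{eq:printed} with $\kappa=1$, hence with $\kappa=1+\epsilon$, and $R^\pi(T)/\log T\to C(\theta)$.
\end{corollary}

For OSLB($\epsilon$) itself, the two departures from the published statement are forced.

\begin{proposition}\label{prop:counter}
Let $K=3$, $(x_1,x_2,x_3)=(0,\frac12,1)$ and $L=2$, so that $\Theta_L=[0,1]^3$. Then Assumption~\ref{ass:lp} holds for every $\theta$. For every $\epsilon>0$, and however $\ok(n)$ is chosen when $K_e(n)$ is empty, $\pi=\mathrm{OSLB}(\epsilon)$ has the following properties.

(i) For some $\theta$ with a unique best arm, $\limsup_TR^\pi(T)/\log T>(1+\epsilon)C(\theta)$.

(ii) For $\theta=(\frac12,\frac12,0)$, the regret grows linearly in $T$.
\end{proposition}

The reason for (i) is that a nearly optimal arm needs many cheap plays, and OSLB($\epsilon$) matches a fixed fraction of them with plays of expensive arms. In agreement with this, the later bound for OSSB \citep{ossb} has an instance dependent coefficient in front of $\epsilon$, and assumes a unique best arm.

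\section{Conclusion}

The regret bound for OSLB follows from one pathwise inequality and the integrability of two random variables. The probabilistic estimates concern one i.i.d.\ sequence at a time, and adaptive sampling plays no role in them. The same argument allows the threshold $f(n)=\log n$, and gives the exact constant $C(\theta)$ when exploration is forced at a square root rate.

\appendix

\section{Proof of Theorem \ref{th:low}}\label{app:low}

We may assume $\theta^\star<1$. Fix $k\in\cK^-(\theta)$ and $0<\eta<\min\{1-\theta^\star,\min_{i\ne k}d_{ik}\}$. The vector $\lambda_i=\max\{\theta_i,\theta^\star+\eta-d_{ik}\}$ lies in $\Theta_L$, agrees with $\theta$ outside $\cK^-(\theta)$, and has $k$ as its only best arm. Let $E=\{t_k(T+1)\le T/2\}$. By the hypothesis and Markov's inequality, $\PP_\theta[E]\to1$ and $\PP_\lambda[E]=o(T^{a-1})$ for all $a>0$. The chain rule and the data processing inequality for KL divergence give
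\begin{equation}\label{eq:change}
\begin{split}
\sum_{i\in\cK^-(\theta)}\EE_\theta[t_i(T+1)]\,I(\theta_i,\lambda_i)&\ge I(\PP_\theta[E],\PP_\lambda[E])\\
&\ge\PP_\theta[E]\log\frac1{\PP_\lambda[E]}-\log2\ge(1-o(1))\log T.
\end{split}
\end{equation}
If the lower limit in the theorem is finite, take a subsequence attaining it along which $\EE_\theta[t_i(T+1)]/\log T$ converges, to $c_i$ say, for each $i\in\cK^-(\theta)$. Then $\sum_ic_iI(\theta_i,\lambda_i)\ge1$, and $\eta\to0$ gives $\sum_ic_ia_{ik}(\theta)\ge1$. As $k$ was arbitrary, $c$ is feasible, and the lower limit equals $\sum_ic_i\Delta_i\ge C(\theta)$. \qed

\section{Proof of Theorem \ref{th:conc}}\label{app:conc}

We round each empirical divergence down to a finite grid, and use one likelihood ratio per grid vector. The case $n=1$ is trivial. Arms with $\theta_k\in\{0,1\}$ almost surely contribute nothing, and can be discarded since the bound increases with $K$. We omit the argument $n$.

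Let $D=\lceil\delta\log n\rceil$, $h=\delta/(n-1)$ and $w_j=h(e^{j/\delta}-1)$, so that $w_0=0$ and $w_D\ge\delta$. Put $u_k=\min\{\delta,I^+(\hat\theta_k,\theta_k)\}$. Choose $0\le j<D$ with $w_j\le u_k\le w_{j+1}$, and set $v_k=w_j$. Then
\[
v_k=e^{-1/\delta}(w_{j+1}+h)-h\ge\Big(1-\frac1\delta\Big)u_k-\frac1{n-1}.
\]
On the event of the theorem, $\sum_kt_ku_k\ge\delta$, because the $t_k$ are integers. Since $t_k\le n-1$, one of the $D^K$ vectors $v\in\{w_0,\dots,w_{D-1}\}^K$ therefore satisfies
\begin{equation}\label{eq:grid}
v_k\le I^+(\hat\theta_k,\theta_k)\ \text{ for all }k,\qquad\sum_kt_kv_k\ge\delta-1-K.
\end{equation}

It remains to show that \eqref{eq:grid} has probability at most $e^{K+1-\delta}$ for each fixed $v$. Unless \eqref{eq:grid} is impossible, there are $y_k\in[0,\theta_k]$ with $I(y_k,\theta_k)=v_k$. With $0^0=1$, let
\[
M=\prod_{k=1}^K\Big(\frac{y_k}{\theta_k}\Big)^{S_k}\Big(\frac{1-y_k}{1-\theta_k}\Big)^{t_k-S_k}.
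\]
Each round multiplies this likelihood ratio by a factor of conditional mean one, so $\EE[M]=1$. Suppose \eqref{eq:grid} holds. If $v_k=0$, the $k$-th factor of $M$ equals $1$. If $v_k>0$, then $S_k\le t_ky_k$; the $k$-th factor is nonincreasing in $S_k$, so it is at least $e^{t_kI(y_k,\theta_k)}=e^{t_kv_k}$. Hence $M\ge e^{\delta-1-K}$, and Markov's inequality finishes the proof. \qed

\section{Proof of Theorem \ref{th:oslb}}\label{app:oslb}

We use two random variables that depend only on the reward sequences:
\begin{align*}
\tau&=\min\{s\ge1:\ |\bar Y_{i,s'}-\theta_i|<\delta\text{ for all arms $i$ and all }s'\ge s\},\\
N&=\exp\Big(\sum_{i=1}^KZ_i\Big),\qquad\text{where}\quad Z_i=\sup_{s\ge1}\ s\,I^+(\bar Y_{i,s},\theta_i-\Delta/2).
\end{align*}

\begin{lemma}\label{lem:two}
$\EE[\tau]\le1+K\delta^{-2}$ and $\EE[N]\le(1+4\Delta^{-4})^K$.
\end{lemma}

\begin{proof}
By Hoeffding's lemma, $\exp(\pm4\delta s(\bar Y_{i,s}-\theta_i)-2s\delta^2)$ are nonnegative supermartingales in $s$ started at $1$. If $\tau>s\ge1$, one of these $2K$ processes reaches $e^{2s\delta^2}$. The maximal inequality gives
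\begin{equation}\label{eq:tail}
\PP[\tau>s]\le2Ke^{-2s\delta^2},
\end{equation}
and summing over $s$ proves the first claim.

The $Z_i$ are independent, so for the second claim it suffices to show $\EE[e^{Z_i}]\le1+4\Delta^{-4}$. Put $y=\theta_i-\Delta/2$. We may assume $y>0$ and $\theta_i<1$, since otherwise $Z_i=0$ almost surely. The mean $\bar Y_{i,s}$ takes at most $s$ values $x<y$, each with probability at most $e^{-sI(x,\theta_i)}$ by Chernoff's bound. The function $x\mapsto I(x,\theta_i)-I(x,y)$ is affine and decreasing, so for $x<y$ it is at least $I(y,\theta_i)\ge\Delta^2/2$. Bounding the supremum by a sum,
\[
\EE[e^{Z_i}]\le1+\sum_{s\ge1}\sum_{x<y}\PP[\bar Y_{i,s}=x]\,e^{sI(x,y)}
\le1+\sum_{s\ge1}se^{-s\Delta^2/2}
=1+\frac1{4\sinh^2(\Delta^2/4)}\le1+\frac4{\Delta^4}.\qedhere
\]
\end{proof}

\subsection{Proof of (i)}

Let $\rho=\epsilon/K$, $r=\max\{1,1/\rho\}$, and $m_l=c_l^\delta\log T+2\beta\Delta^{-2}\log\log T$ for $l\ne k^\star$. We claim that if an arm $k\ne k^\star$ is played in a round $n\le T$, then
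\begin{equation}\label{eq:path}
t_k(n)\le\max\Big\{r\tau,\ N,\ m_k,\ \rho\max_{l\ne k^\star}m_l\Big\}.
\end{equation}
To prove this, assume $t_k(n)\ge r\tau$, and omit the argument $n$.

\medskip
\noindent\underline{Exploitation round.} Here $k$ is the leader. Let $q=\theta^\star-\Delta/2$. Since $t_k\ge\tau$,
\[
\hat\theta_{k^\star}\le b_{k^\star}\le\hat\theta_k<\theta_k+\delta<q,
\]
so $G_{k^\star}(q)>f(n)$ by the definition of the index. The Lipschitz condition gives $q-d_{ik^\star}\le\theta_i-\Delta/2$ for all $i$. Therefore
\begin{equation}\label{eq:exploit}
\log n\le f(n)<\sum_it_i\,I^+(\hat\theta_i,\theta_i-\Delta/2)\le\sum_iZ_i,
\end{equation}
and $t_k<n<N$.

\medskip
\noindent\underline{Exploration round.} Either $k=\uk$ and $t_k<\rho\,t_{\ok}$, or $k=\ok$ and $t_{\uk}\ge\rho\,t_k$. In both cases
\begin{equation}\label{eq:balance}
\min_it_i\ge t_k/r.
\end{equation}
So every arm has been played at least $\tau$ times, and $\|\hat\theta-\theta\|_\infty<\delta$. Thus $k^\star$ is the leader, the arm $j=\ok$ differs from $k^\star$, and $\hat c_j\le c_j^\delta$. By the same two cases, \eqref{eq:path} follows once we show $t_j\le m_j$. This is immediate if $j\in K_e$. Otherwise $K_e$ is empty, so $t_i>\hat c_i\log n$ for all $i\ne k^\star$, and $b_j>\hat\theta^\star$. Using the $j$-th constraint of LP($\hat\theta$) and \eqref{eq:near},
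\[
f(n)\ge G_j(\hat\theta^\star)=\sum_it_i\,a_{ij}(\hat\theta)\ge\log n+(t_j-\hat c_j\log n)\,\Delta^2/2.
\]
This gives $t_j\le m_j$ again, and proves \eqref{eq:path}.

\medskip
Now apply \eqref{eq:path} to the last round $n\le T$ in which $k$ is played, if there is one. We get
\[
t_k(T+1)\le1+r\tau+N+\max\Big\{m_k,\ \rho\max_{l\ne k^\star}m_l\Big\}.
\]
Multiply by $\Delta_k\le1$, take expectations and sum over $k\ne k^\star$. Lemma~\ref{lem:two} and the inequality $(K-1)(1+K\delta^{-2})\le K^2\delta^{-2}$ yield (i). \qed

\subsection{Proof of (ii)}

Take any sequence $\mu^p\to\theta$ with $(\mu^p)^\star<1$, and any solutions $c^p$ of LP($\mu^p$). To prove $c_k^\delta\to c_k(\theta)$, it suffices to show $c^p\to c(\theta)$.

Suppose $\theta^\star<1$. The coefficients of \eqref{eq:lp} converge, so for each $\eta>0$ the point $(1+\eta)c(\theta)$ is feasible for LP($\mu^p$) when $p$ is large. Hence $\limsup_pC(\mu^p)\le C(\theta)$. By \eqref{eq:near}, the sequence $(c^p)$ is bounded. Each of its limit points is feasible for LP($\theta$) and costs at most $C(\theta)$, so it equals $c(\theta)$. If instead $\theta^\star=1$, then $C(\mu^p)\le\sum_{k\ne k^\star}1/a_{kk}(\mu^p)\to0$, so $c^p\to0=c(\theta)$.

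Finally, $\Delta\max_lc_l(\theta)\le C(\theta)$, and so
\[
\lim_{\delta\to0}C_\epsilon^\delta(\theta)\le C(\theta)+\epsilon\max_lc_l(\theta)\le(1+\epsilon/\Delta)\,C(\theta).
\]
The bound on the upper limit follows by letting $T\to\infty$ and then $\delta\to0$ in (i). \qed

\section{Proofs of the Complementary Results}

\subsection{Proof of Corollary \ref{cor:printed}}

Suppose an algorithm satisfies $\limsup_TR^\pi(T)/\log T\le\kappa\,C(\theta)$, and define
\[
C^\delta(\theta)=\max\Big\{C(\theta),\ \sup_{T\ge\max\{3,\delta^{-2}\}}\frac{R^\pi(T)}{\kappa\log T}\Big\}.
\]
This is finite and tends to $C(\theta)$ as $\delta\to0$. Since $R^\pi(T)\le T$, we have $R^\pi(T)\le\kappa\,C^\delta(\theta)\log T+\delta^{-2}$ for all $T\ge3$ and $\delta>0$, which implies \eqref{eq:printed}. So (i) follows from Theorem~\ref{th:oslb}(ii).

Under OSLB$^\circ$, inequality \eqref{eq:balance} becomes $\min_it_i\ge\sqrt{t_k}$. The proof of \eqref{eq:path}, started from $t_k(n)\ge\tau^2$, then gives
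\[
t_k(n)\le\max\Big\{\tau^2,\ N,\ m_k,\ \max_{l\ne k^\star}\sqrt{m_l}\Big\}.
\]
By \eqref{eq:tail}, $\EE[\tau^2]<\infty$. Hence $\limsup_TR^\pi(T)/\log T\le\sum_{k\ne k^\star}\Delta_kc_k^\delta$ whenever the best arm is unique. In particular Theorem~\ref{th:low} applies. Under Assumption~\ref{ass:lp} the right side tends to $C(\theta)$ as $\delta\to0$, and (ii) follows. \qed

\subsection{Proof of Proposition \ref{prop:counter}}

Here $d_{ik}\ge1$ for $i\ne k$, so the constraints of \eqref{eq:lp} decouple, and the only solution is $c_k=1/I(\theta_k,\theta^\star)$. Note that \eqref{eq:exploit} and \eqref{eq:balance} do not depend on how $\ok$ is chosen.

(i) Suppose the claim fails. Then the regret is $O(\log T)$ whenever the best arm is unique. Take $\theta=(\frac12,\frac12-\Delta,0)$ with $0<\Delta<\frac12$. By \eqref{eq:change} with $k=2$ and $\eta\to0$, we have $\liminf_T\EE[t_2(T+1)]/\log T\ge c_2$. Consider the last round $n\le T$ in which arm $2$ is played, if any. If it is an exploitation round, then $t_2(n)\le\max\{r\tau,N\}$ as in Appendix~\ref{app:oslb}. Otherwise $t_2(n)\le r\,t_3(n)$ by \eqref{eq:balance}. Hence
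\[
t_2(T+1)\le1+r\tau+N+r\,t_3(T+1),
\qquad\text{and so}\qquad
\liminf_{T\to\infty}\frac{R^\pi(T)}{\log T}\ge\frac{c_2}{2r}.
\]
But $C(\theta)=\Delta c_2+1/(2\log2)=o(c_2)$ as $\Delta\to0$, while $r$ depends only on $\epsilon$. For small $\Delta$ this is a contradiction.

(ii) By the law of the iterated logarithm, almost surely $(\bar Y_{i,s}-\frac12)^2=O(s^{-1}\log\log s)$ for $i=1,2$. Fix such a path. Let $\{j,k\}=\{1,2\}$, and consider a round $n$ in which $k$ is the leader, $t_j\le t_k$, and $t_k$ is large. Since $I(x,y)\le(x-y)^2/(y(1-y))$,
\[
G_j(\hat\theta_k)=t_j\,I^+(\hat\theta_j,\hat\theta_k)=O(\log\log n)<f(n).
\]
By continuity $b_j>\hat\theta_k$, so $n$ is an exploration round. Consequently only finitely many exploitation rounds increase $\max\{t_1,t_2\}$, and \eqref{eq:balance} gives $\max\{t_1,t_2\}\le r\,t_3+O(1)$ at all times. Thus $\liminf_Tt_3(T+1)/T\ge1/(2r+1)$ almost surely, and Fatou's lemma gives linear regret. \qed

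\subsection{An Additive Constant Depending Only on $K$}\label{app:const}

Let $\beta=3K+1$. Call a round $n$ exceptional if $\sum_it_i(n)I^+(\hat\theta_i(n),\theta_i)\ge f(n)$, and let $W$ be the number of exceptional rounds. By Theorem~\ref{th:conc},
\[
\EE[W]\le w_K:=2+\sum_{n\ge3}\frac{e^{K+1}\lceil f(n)\log n\rceil^K}{n(\log n)^{3K+1}}<\infty.
\]
By \eqref{eq:exploit}, the term $N$ in \eqref{eq:path} is needed only in exceptional rounds. Apply \eqref{eq:path} to the last non-exceptional round $n\le T$ in which $k$ is played; at most $W$ plays of $k$ follow it up to time $T$. If there is no such round, $k$ is played at most $W$ times. So $W$ can replace $N$ in the bound on $t_k(T+1)$, and Theorem~\ref{th:oslb}(i) also holds with $C_2=K(1+w_K)$. \qed

\end{document}
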